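# A Short Proof That Pairwise Probabilistic Lipschitzness Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner facing several tasks can pool their data to choose a common kernel. Pentina and Ben-David (2018) proposed to base this choice on pairwise Probabilistic Lipschitzness, and proved that it can be estimated uniformly over any bounded kernel family of finite pseudodimension. We give a short, self-contained proof of their theorem. It rests on two observations. First, rounding the kernel to integers yields both sides of the estimate at once. Second, when points are swapped between two samples, the difference of the two estimates is exactly linear in the signs that encode the swaps. The proof needs no covering numbers, no bounded differences inequality and no theory of U-statistics. It also lowers the constant in the bound from 32 to 4.

## 1. Introduction

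Choosing a representation from data can be as expensive as learning a classifier. Multi-task learning offers a way to share this cost: if one representation suits many tasks, all of their samples can be used to find it. For this to work, the quality of every candidate representation must be measurable from the pooled data.

Pentina and Ben-David (2018) measure the quality of a kernel by PL-Pairwise, the probability that two random points are close but labeled differently. Their main result (Theorem 5 in their paper) says that $T$ tasks with $n$ examples each suffice to estimate this quantity to within $\tilde O(\sqrt{pk/(Tn)})$, up to a constant change of scale. The estimate holds simultaneously at all scales $2^{-k}$ and for all kernels in a family of pseudodimension $p$. Their kernel selection guarantees for Nearest Neighbor and for active learning both rely on it.

Two features separate this theorem from a standard uniform convergence bound. The estimator averages over overlapping pairs, so its terms are dependent. Also, the pseudodimension controls individual kernel values, while the estimator thresholds a combination of three of them. The original proof handles the first feature by two applications of McDiarmid's inequality and the second by a sample-dependent cover of the kernel family. It then repeats the argument for the opposite inequality.

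In this work we show that neither tool is needed. Rounding each kernel, before any data are drawn, leaves only a count of binary patterns. The dependence disappears by parity: the difference between a sample and a ghost sample is an odd polynomial of degree at most two in the swap signs, and is therefore linear. Besides the inequalities of Markov and Jensen, we use only Sauer's lemma, whose short proof is included.

**Related work.** The closest work is the original proof, and we know of no other published proof of the theorem. Ghost samples go back to Vapnik and Chervonenkis (1971). Symmetrizing inside a convex function is standard (van der Vaart and Wellner, 1996, Section 2.3), and our last step has the same form as the argument of Portier (2026) for ordinary averages. Quantizing and then counting is the classical way to bound covering numbers by the pseudodimension (Anthony and Bartlett, 1999, Chapter 12). It underlies the bound of Srebro and Ben-David (2006) used in the original proof. Here we apply the quantization to the estimator itself.

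Uniform bounds for averages over pairs are usually obtained by the blocking method of Hoeffding (1963); see Clémençon et al. (2008) and, for multiple tasks, Chemlal et al. (2026). Maurer and Pontil (2019) symmetrize nonlinear statistics directly, using Lipschitz conditions and a Gaussian comparison. The cancellation of even terms under a change of all signs is familiar from fold-over designs (Box and Wilson, 1951) and antithetic sampling (Hammersley and Morton, 1956). Our contribution is to use it in place of those arguments.

## 2. Probabilistic Lipschitzness

A task $\langle D_t,l_t\rangle$ consists of a distribution on a domain $\mathcal X$ and a labeling function $l_t:\mathcal X\to\{0,1\}$. The sample $\mathbf S$ consists of independent points $x_i^t\sim D_t$ with their labels, for $t\le T$ and $i\le n$, where $n\ge2$.

Let $\mathcal K$ be a family of $B^2$-bounded kernels, so that $|K(x,x')|\le B^2$ for all $K\in\mathcal K$. Each kernel induces a distance by
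$$\|x-x'\|_K^2=K(x,x)-2K(x,x')+K(x',x').$$
Logarithms are natural. As usual, suprema over $\mathcal K$ are assumed to be measurable.

**Definition 1 (Pentina and Ben-David, 2018)** *The multi-task PL-Pairwise of $K$ at scale $\lambda$ and its empirical version are*
$$\Phi(\lambda,K)=\frac1T\sum_{t=1}^T\Pr_{x,x'\sim D_t}\big[l_t(x)\ne l_t(x')\wedge\|x-x'\|_K<\lambda\big],$$
$$\widehat\Phi_{\mathbf S}(\lambda,K)=\frac{2}{Tn(n-1)}\sum_{t=1}^T\sum_{i<j}[\![\,l_t(x_i^t)\ne l_t(x_j^t)\wedge\|x_i^t-x_j^t\|_K<\lambda\,]\!].\tag{1}$$

In particular, $\mathbf E\,\widehat\Phi_{\mathbf S}(\lambda,K)=\Phi(\lambda,K)$.

**Definition 2 (Pseudodimension; Srebro and Ben-David, 2006)** *A test is a triple $(x,x',r)\in\mathcal X^2\times\mathbb R$, and $K$ passes it if $K(x,x')\ge r$. The pseudodimension of $\mathcal K$ is the largest size of a set of tests on which $\mathcal K$ realizes every pass/fail pattern.*

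## 3. Estimating PL-Pairwise

We prove the estimate in the following sharper form, and then read off the published one.

**Theorem 3** *Let $\mathcal K$ be a family of $B^2$-bounded kernels with pseudodimension $p$, and let $0<\delta<1$. For any $T$ tasks, with probability at least $1-2\delta$, all $K\in\mathcal K$ and all $k=1,2,\dots$ satisfy*
$$\Phi(2^{-k},K)-\beta(k)\le\widehat\Phi_{\mathbf S}(2^{-(k-1)},K)\le\Phi(3\cdot2^{-k},K)+\beta(k),\tag{2}$$
*where*
$$\beta(k)=\sqrt{\frac4{Tn}\log\frac{2^kN_k}{\delta}},\qquad N_k=\left(e\max\Big\{1,\frac{16Tn^2B^24^k}{p}\Big\}\right)^p,$$
*with $N_k=1$ if $p=0$.*

**Proof** Fix $k$, and write $\lambda=2^{-k}$ and $\beta=\beta(k)$.

**Step 1. Rounding.** Define the integers
$$Q_K(x,x')=\Big\lfloor \frac{K(x,x')}{\lambda^2}+\frac12\Big\rfloor,\qquad q_K(x,x')=Q_K(x,x)-2Q_K(x,x')+Q_K(x',x').$$
Every rounding error lies in $(-\frac12,\frac12]$, so $q=q_K(x,x')$ and $d=\|x-x'\|_K$ satisfy $|q-d^2/\lambda^2|<2$. Since $q$ is an integer,
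$$d<\lambda\ \Rightarrow\ q\le2\ \Rightarrow\ d<2\lambda\ \Rightarrow\ q\le5\ \Rightarrow\ d<3\lambda.\tag{3}$$
Let $U_{K,m}(\mathbf S)$ be the average (1) with the condition on the distance replaced by $q_K(x_i^t,x_j^t)\le m$. By (3),
$$\begin{aligned}
\Phi(\lambda,K)-\widehat\Phi_{\mathbf S}(2\lambda,K)&\le\mathbf E\,U_{K,2}-U_{K,2}(\mathbf S),\\
\widehat\Phi_{\mathbf S}(2\lambda,K)-\Phi(3\lambda,K)&\le U_{K,5}(\mathbf S)-\mathbf E\,U_{K,5}.
\end{aligned}$$
Let $(F_K)$ be either of the families $(-U_{K,2})$ and $(U_{K,5})$. It suffices to show that
$$\Pr\Big[\sup_K\big(F_K(\mathbf S)-\mathbf E F_K\big)>\beta\Big]\le2^{-k}\delta,\tag{4}$$
because these bounds sum to $2\delta$ over the two families and all $k$.

**Step 2. Parity.** Fix two samples $\mathbf S^+$ and $\mathbf S^-$. For $\sigma\in\{\pm1\}^{T\times n}$, let $\mathbf S^\sigma$ take its $(t,i)$-th point from $\mathbf S^+$ or $\mathbf S^-$ according to the sign $\sigma_{ti}$. Each summand of $F_K(\mathbf S^\sigma)$ depends on only two signs $u,v$, so it has the form $a_0+a_1u+a_2v+a_3uv$. The terms $a_0$ and $a_3uv$ are the same for $\sigma$ and $-\sigma$. Hence there is a vector $c_K$ such that
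$$F_K(\mathbf S^\sigma)-F_K(\mathbf S^{-\sigma})=\langle c_K,\sigma\rangle\quad\text{for all }\sigma.\tag{5}$$

The left side is at most $1$ for every $\sigma$, so $\|c_K\|_1\le1$. Flipping one sign affects $n-1$ summands in each of the two averages, and so changes the left side by at most $4/(Tn)$. It changes the right side by twice a coordinate of $c_K$, so $\|c_K\|_\infty\le2/(Tn)$. Therefore $\|c_K\|_2^2\le\|c_K\|_1\|c_K\|_\infty\le2/(Tn)$. For uniformly random $\sigma$ and any $s>0$, the inequality $\cosh z\le e^{z^2/2}$ gives
$$\mathbf E_\sigma\,e^{s\langle c_K,\sigma\rangle}=\prod_{t,i}\cosh(s\,c_{K,ti})\le e^{s^2/(Tn)}.\tag{6}$$

**Step 3. Counting.** With the two samples still fixed, $c_K$ is determined by the values $Q_K(x,x')$, where $x,x'$ are sample points of the same task, possibly equal. There are at most $4Tn^2$ such pairs. Each value is determined by the outcomes of the tests $(x,x',r\lambda^2)$ with $r\in\mathbb Z+\frac12$ and $|r|\le R:=B^24^k$. There are no such $r$ if $R<\frac12$, and at most $2R+1\le4R$ otherwise. Thus $c_K$ is determined by the outcomes of at most $16Tn^2R$ fixed tests. By Sauer's lemma (Lemma 5 in Appendix A), it takes at most $N_k$ values as $K$ varies.

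**Step 4. Union bound.** Now let $\mathbf S^+,\mathbf S^-$ be independent copies of $\mathbf S$, and put $s=Tn\beta/2$. For every $\sigma$, the pair $(\mathbf S^\sigma,\mathbf S^{-\sigma})$ has the same law as $(\mathbf S^+,\mathbf S^-)$. So the probability in (4) is at most
$$\begin{aligned}
&e^{-s\beta}\,\mathbf E\sup_K e^{s(F_K(\mathbf S^+)-\mathbf EF_K)}&&\text{(Markov)}\\
\le\ &e^{-s\beta}\,\mathbf E\sup_K e^{s(F_K(\mathbf S^+)-F_K(\mathbf S^-))}&&\text{(Jensen, over }\mathbf S^-)\\
=\ &e^{-s\beta}\,\mathbf E\,\mathbf E_\sigma\sup_K e^{s\langle c_K,\sigma\rangle}&&\text{(equality of laws and (5))}\\
\le\ &N_k\,e^{s^2/(Tn)-s\beta}&&\text{(sum (6) over the values of }c_K).
\end{aligned}$$
The last expression equals $N_ke^{-Tn\beta^2/4}=2^{-k}\delta$. ■

## 4. Comparison to previously known results

**The bound.** Pentina and Ben-David (2018) state (2) with the error term
$$\alpha(k)=\sqrt{\frac{32}{Tn}\Big(pL_k+\log\frac2\delta+k\Big)},\qquad L_k=\log\frac{30eT^2n^2B^24^k}{p}.$$
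Like other bounds derived from Sauer's estimate $(eM/p)^p$, this formula tacitly assumes that $p$ is not too large. Here the usual condition $p\le M$ reads $L_k\ge1$. Some such condition is necessary: the radicand can be negative when $L_k<0$, and the literal statement is already false at $L_k=0$ (Appendix B, Example 1). Theorem 3 needs no condition, and it gives the published formula on a range larger than the usual one.

**Corollary 4 (Pentina and Ben-David, 2018, Theorem 5)** *In the setting of Theorem 3, with probability at least $1-2\delta$, inequality (2) holds with $\alpha(k)$ in place of $\beta(k)$ for all $K\in\mathcal K$ and all $k\geq 1$ with $L_k\ge1/8$. Whenever $L_k\ge1$, it holds even with $\alpha(k)/\sqrt8$.*

**Proof** We have $\log N_k\le p\max\{1,L_k\}$ and $\log(2^k/\delta)\le k+\log(2/\delta)$. Hence $\beta(k)\le\alpha(k)$ if $L_k\ge1/8$, and $\beta(k)\le\alpha(k)/\sqrt8$ if $L_k\ge1$. ■

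**The proof.** The table shows what replaces each part of the original argument.

| Original proof | Proof above |
|---|---|
| Symmetrization of tail events, using McDiarmid's inequality and a lower bound on $Tn\epsilon^2$ | One use of Jensen's inequality |
| McDiarmid's inequality for the random swaps | The identity (5) and a product of hyperbolic cosines |
| A sample-dependent cover, an imported bound on its size, and its transfer from kernels to distances | A fixed rounding and the binary Sauer lemma |
| A second pass for the opposite inequality | The chain (3), which serves both sides |

One could also finish the proof after Step 1 by Hoeffding's blocking. That route writes the estimator as an average, over $T$-tuples of permutations, of averages over $T\lfloor n/2\rfloor$ disjoint pairs. It removes the permutations by convexity, and after that it still needs symmetrization, the count and the exponential moment. Identity (5) makes this preliminary reduction unnecessary, since symmetrization alone already produces a sum of independent terms.

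## 5. Conclusion

We have shown that the uniform estimate for PL-Pairwise follows from rounding, a parity identity and Sauer's lemma, with a smaller constant than before. Step 2 uses nothing about kernels and applies to averages of any $[0,1]$-valued function over pairs. It is specific to pairs, because cubic terms would survive the cancellation. The change of scale in (2) cannot be dropped altogether (Appendix B, Example 2). We have not tried to remove the logarithmic dependence on $Tn$.

## Appendix A. Supplementary results

A family $\mathcal H$ of sets *shatters* $A$ if every subset of $A$ has the form $H\cap A$ with $H\in\mathcal H$. In Step 3 the following lemma is applied with $V$ the set of tests, each kernel being represented by the tests it passes. The proof is the standard one, following Pajor (1985).

**Lemma 5 (Sauer, 1972)** *Let $|V|\le M$, and let $\mathcal H\subseteq2^V$ shatter no set of size greater than $p$. Then $|\mathcal H|\le(e\max\{1,M/p\})^p$, where the bound is read as $1$ if $p=0$.*

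**Proof** We show by induction on $|\mathcal H|$ that $\mathcal H$ shatters at least $|\mathcal H|$ sets. A family with one member shatters $\emptyset$. For a larger family, pick $v$ lying in some but not all members, and split $\mathcal H$ into two parts according to whether a member contains $v$. A set shattered by either part omits $v$ and is shattered by $\mathcal H$. If $A$ is shattered by both parts, then $\mathcal H$ also shatters $A\cup\{v\}$. So the count for $\mathcal H$ is at least the sum of the counts for the parts, which completes the induction.

This settles the case $p=0$. Otherwise, with $\theta=1/\max\{1,M/p\}$,
$$|\mathcal H|\le\#\{A\subseteq V:|A|\le p\}\le\sum_{A\subseteq V}\theta^{|A|-p}\le\theta^{-p}e^{\theta M}\le(e/\theta)^p.\qquad■$$

## Appendix B. Limits of the statement

These examples are not used in the proofs. In both, $T=1$ and the distribution is uniform on an even number $m$ of points, half of which are labeled $1$.

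**Example 1. The formula for $\alpha(k)$ needs a condition.** Take $n=2000$, $\delta=1/4$, $m\ge120en^2$ and $B^2=m/(120en^2)\ge1$. For $A\subseteq\mathcal X$, let $K_A(x,x')=[\![x=x'\wedge x\in A]\!]$. These $2^m$ kernels realize all patterns on the tests $(x,x,1)$, so $p=m$. Then $L_1=0$ and
$$\alpha(1)=\sqrt{32(1+\log8)/n}<1/4.$$
Given any sample, let $A$ be its set of points. Distinct points of $A$ are at distance $\sqrt2$, so $\widehat\Phi_{\mathbf S}(1,K_A)=0$. Points outside $A$ are at distance $0$ from each other, so $\Phi(1/2,K_A)\ge1/2-2n/m>1/4$. Thus the lower bound with error $\alpha(1)$ fails for every sample.

**Example 2. A change of scale is needed.** Take any $n$ and $m\ge2n$. List the subsets of $\mathcal X$ as $A_1,\dots,A_{2^m}$, put $\eta=2^{-m}$, and define
$$K_j(x,x')=j\eta+\big(\tfrac12-\eta[\![x\notin A_j]\!]\big)[\![x=x']\!].$$
Each $K_j$ is a positive constant plus a nonnegative diagonal, hence a kernel, and it is bounded by $3/2$. The kernels are pointwise nondecreasing in $j$, so $p=1$. For $x\ne x'$, we have $\|x-x'\|_{K_j}<1$ exactly when at least one of the two points lies outside $A_j$. If $A_j$ is the set of sample points, then
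$$\widehat\Phi_{\mathbf S}(1,K_j)=0,\qquad\Phi(1,K_j)\ge\tfrac12-(n/m)^2\ge\tfrac14.$$
So when both quantities are taken at the same scale, no error bound that depends only on $n,p,B,\delta$ can tend to zero with $n$.
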